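# A Second-Order Barrier for Flow and Diffusion Sampling: Which Adams–Bashforth Corrections Preserve Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast samplers for flow and diffusion models combine past network evaluations, and they use far fewer steps than the data has dimensions. Existing analyses of such samplers require smooth dynamics or a step count that grows with the dimension. We determine which multistep samplers preserve the likelihood of the model, for every data distribution and in every dimension. The answer depends on one number $\eta\ge0$, computed from the solver coefficients. For solvers of order at least two, with exact scores and relative step size $h$, the worst-case relative increase in negative log-likelihood lies between $c\eta^2-Ch$ and $\frac38\eta^2+Ch$. Two-step Adams–Bashforth and DPM-Solver++(2M) have $\eta=0$, as does Heun's method. These deterministic samplers therefore reach KL error $\varepsilon$ per coordinate in $\tilde O(1/\varepsilon)$ evaluations, with no smoothness assumption. Every multistep sampler of order three or more has $\eta>0$, so refining the grid does not remove its worst-case loss. For the corrected Adams–Bashforth sampler CAB-2, the threshold is exactly the corrector weight $\gamma=1/6$.

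## 1 Introduction

Flow and diffusion models generate images by integrating a reverse-time ODE. Their cost is measured by the number of function evaluations (NFEs). Training-free solvers [2–6] bring this number down to a few tens, even for data with a million coordinates. Most of the improvement over first-order sampling comes from combining several evaluations in each update.

How much extrapolation is safe is less clear. Roy and Nair [1] propose the corrected Adams–Bashforth (CAB) sampler, which adds a second difference of past noise predictions, with weight $\gamma$, to an Adams–Bashforth (AB) step. They report that the best weight depends on the model and the metric, and that third-order variants of other solvers can do worse than second-order ones. Their accuracy theorem gives CAB-2 the same order for every $\gamma$. It assumes a Lipschitz field and a smooth trajectory, and for general data these constants grow with the dimension [16]. It therefore does not identify the solvers that stay reliable when the dimension grows and the NFE budget is fixed.

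**Contribution:** We answer this question for the likelihood that a sampler assigns to each point.

- We prove a lower bound on the output density of multistep and Runge–Kutta samplers. It holds for every data distribution, with constants that depend only on the solver (Theorem 3.2).
- For multistep samplers of order at least two, we prove a matching impossibility result. The loss vanishes with the step size if and only if an explicit quadratic form is nonnegative, and this forces the order to be exactly two (Theorem 3.3).
- We deduce a KL bound per coordinate with a dimension-free NFE count (Corollary 3.4). To our knowledge, it is the first such bound for a deterministic second-order sampler on arbitrary bounded data.

The main tool is a determinant inequality for recursions driven by noncommuting positive semidefinite matrices (Lemma 3.5).

## 2 Background and Related Work

Let $\mu$ be a probability measure on $\mathbb R^d$. Flow and diffusion models use the path $x_t=s_tx_0+\sigma_t\boldsymbol n$, with independent $x_0\sim\mu$ and $\boldsymbol n\sim\mathcal N(0,I)$. In the rectified coordinates $y=x_t/s_t$ and $\rho=\sigma_t/s_t$, every such schedule gives the same sampling ODE [1–4]:

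$$
\frac{dy}{d\rho}=\epsilon(y,\rho),\qquad \epsilon(y,\rho)=\mathbb E[\boldsymbol n\mid x_0+\rho\boldsymbol n=y].\tag{1}
$$

We assume that the network equals this field for some $\mu$, so that all error is due to the solver.

**Convergence of fast solvers:** Li, Wei, Chi and Chen [7] analyze first-order deterministic sampling by following the ratio of the true and generated densities along a trajectory. We start from the same idea. They obtain total variation (TV) error $\varepsilon$ in $\tilde O(\max\{d^2,d/\varepsilon\})$ steps. Aghapour and Bayraktar [12] use a pointwise one-step density-ratio inequality to obtain TV bounds governed by rate–distortion.

The closest results for higher-order deterministic solvers are [8–10]. They also treat score errors, but they need a number of steps at least linear in $d$. The collocation method of [11] replaces $d$ by a squared effective radius. For stochastic samplers, KL error $\tilde O(d/N)$ after $N$ steps is known [13], through a path-space argument that requires injected noise. Small TV error is achievable with $\tilde O(\sqrt d)$ queries [14], and this is optimal for approximate scores [15]. A dimension-free NFE budget thus calls for a relative or per-coordinate error measure.

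**Stability theory:** Dahlquist [17] showed that A-stable multistep methods have order at most two. G-stability [18] and algebraic stability [19, 20] are the corresponding nonlinear notions. Our condition $\eta=0$ is of this classical type, applied to the solver run backwards in time, and for multistep methods Theorem 3.3(b) is essentially Dahlquist's barrier. The new result is that this condition is equivalent to a likelihood guarantee. Our proofs borrow the use of a quadratic storage function from [18], and the summation of inequalities at several lags from the multiplier technique of [21].

## 3 Likelihood of Explicit Linear Samplers

In this section, we define the likelihood loss, describe the class of solvers, and state the main results.

### 3.1 Likelihood in noise-to-signal coordinates

Put $u=y/\rho$. The law $P_\rho$ of $x_0/\rho+\boldsymbol n$ has density $(2\pi)^{-d/2}e^{-\ell_\rho}$, where

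$$
\ell_\rho(u)=-\log\int e^{-\frac12\|u-x/\rho\|^2}\mu(dx)\ \ge 0.
$$

Thus $\ell_\rho$ is the negative log-likelihood at resolution $\rho$. Let $g$ and $A$ be the posterior mean and covariance of $x_0/\rho$ given $u$, and let $\tau=\operatorname{tr}A$. Then $\epsilon=u-g$, and differentiation under the integral gives $\nabla_ug=A\succeq0$. A subscript $i$ denotes evaluation at a point $(y_i,\rho_i)$.

**Lemma 3.1 (Comparison of two points).** *For any two points, let $\Delta_{ij}=[y_i-y_j-(\rho_i-\rho_j)\epsilon_j]/\rho_i$. Then $\|\epsilon_j\|^2+\tau_j\le2\ell_j$, and*

$$
\ell_j-\ell_i\ \ge\ \tfrac12\bigl(1-\rho_j^2/\rho_i^2\bigr)\tau_j-\langle\epsilon_j,\Delta_{ij}\rangle-\tfrac12\|\Delta_{ij}\|^2.\tag{2}
$$

The proof is in Appendix A.1. This inequality takes the place of Taylor expansion in our analysis.

### 3.2 Solvers and their stability gap

Fix $L\ge2$. A *method* is an array $(a_{ij})_{i,j\in\mathbb Z}$ that vanishes for $j>i$ and satisfies

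$$
|a_{ij}|\le Le^{-(i-j)/L},\qquad a_{i+m,j+m}=a_{ij}
$$

for some period $m\le L$. Its *weights* are $w_j=\sum_ia_{ij}$, normalized to have mean one over a period. The row sums $t_i=\sum_ja_{ij}$ then also have mean one.

A *sampler* for this method, with relative step size $h$ and $N$ evaluations, computes

$$
y_{i+1}=y_i-h\rho_{i+1}\sum_{j=0}^ia^h_{ij}\epsilon_j,\qquad 
\rho_{i+1}=\rho_i-h\rho_{i+1}\sum_{j=0}^ia^h_{ij},\qquad 0\le i<N.\tag{3}
$$

Its coefficients are fixed in advance and satisfy

$$
|a^h_{ij}-a_{ij}|\le L\,(h+\mathbf 1_{j<L})\,e^{-(i-j)/L}.\tag{4}
$$

This allows startup steps and step-dependent coefficients.

We call the sampler *multistep* if $m=1$ and $\rho_i=(1+h)\rho_{i+1}$, which is the uniform grid in log-SNR. AB and CAB are examples. Their data-prediction versions also have the form (3), with the same array $a$ (Appendix A.2). Periods $m>1$ describe explicit Runge–Kutta methods, with each stage counted as one iterate.

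A method has *order $p$* if the solution of $Z_{i+1}=Z_i+\lambda\sum_{j=0}^ia_{ij}Z_j$, $Z_0=1$, satisfies

$$
\limsup_{n\to\infty}|n^{-1}\log Z_n-\lambda|=O(\lambda^{p+1})\qquad(\lambda\downarrow0).
$$

This is order on the scalar linear test equation, and classical order $p$ implies it.

Set $r_{ij}=-\sum_{l\ge i}a_{lj}$ for $j<i$, and $r_{ij}=0$ otherwise. For finitely supported real sequences, define

$$
M(x)=\sum_iw_ix_i\Bigl(w_ix_i-2\sum_{j<i}r_{ij}x_j\Bigr).
$$

The **stability gap** $\eta$ is the smallest nonnegative number such that $M(x)\ge-\eta\sum_ix_i^2$ for all $x$. For a multistep method, $w_i=1$ and $r_{ij}=r_{i-j}$, so Parseval's identity gives

$$
\eta=\max\bigl\{0,\,-\min_\phi S(\phi)\bigr\},\qquad S(\phi)=1-2\sum_{k\ge1}r_k\cos k\phi .\tag{5}
$$

Below, $c$, $C$ and $h_0$ are positive constants that depend only on $L$. The same holds for the constants in $O(\cdot)$.

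### 3.3 Main results

Write $P=P_{\rho_N}$ and $\ell=\ell_{\rho_N}$. Let $Q$ be the law of the output $u_N$ when $u_0\sim P_{\rho_0}$. Exact integration would give $Q=P$.

The **likelihood loss** $\mathcal E$ of the sampler is the infimum of the numbers $\delta\ge0$ such that

$$
Q(B)\ \ge\ \int_Be^{-\delta\ell}\,dP\qquad\text{for every $d$, every $\mu$, and every Borel set $B$.}\tag{6}
$$

Equivalently, the sampler's negative log-likelihood is at most $1+\delta$ times that of the model at almost every point. It then preserves the model's bits per dimension on every absolutely continuous test distribution, whether or not the model fits that distribution.

**Theorem 3.2 (Dimension-free likelihood bound).** *Suppose that $w_{\min}=\min_jw_j\ge1/L$, $h\le h_0$ and $N\le h^{-2}$. Then*

$$
\mathcal E\le\frac{3\eta^2}{8w_{\min}^4}+Ch.
$$

The condition $N\le h^{-2}$ permits a ratio $\rho_0/\rho_N$ that is exponential in $1/h$.

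**Theorem 3.3 (Second-order barrier).**

*(a) Suppose that the method has order at least two, that $\rho_0>\dots>\rho_N$, and that $h\le h_0$ and $N\ge1/h$. Then $\mathcal E\ge c\eta^2-Ch$.*

*(b) Every method with nonnegative weights and order at least three has $\eta>0$.*

Multistep samplers always satisfy the conditions on weights and noise levels. For those of order at least two, with $h\le h_0$ and $1/h\le N\le h^{-2}$, we obtain

$$
\boxed{\ c\eta^2-Ch\ \le\ \mathcal E\ \le\ \tfrac38\eta^2+Ch.\ }
$$

Both conclusions have counterparts for sampling from pure noise.

**Corollary 3.4 (Gaussian initialization).** *Consider distributions $\mu$ supported in the ball of radius $\sqrt d$. Let $\rho_0\ge1/h$ and $\rho_N\le1$, and let $Q'$ be the output law when $u_0\sim\mathcal N(0,I)$.*

*(a) Under the hypotheses of Theorem 3.2 with $\eta=0$, every such $\mu$ satisfies*

$$
\max\{\mathrm{KL}(P\|Q'),\ \mathrm{TV}(P,Q')\}\le Chd\log(2/\rho_N).
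$$

*(b) Under the hypotheses of Theorem 3.3(a) with $\eta>0$, there are $d$, $\mu$ and a nonempty open set on which $\log(dP/dQ')\ge(c\eta^3-Ch)d$.*

In part (a), take $h=c\varepsilon/\log(2/\rho_N)$ and $N=O(h^{-1}\log(1/(h\rho_N)))$. This gives KL error $\varepsilon$ per coordinate with $\tilde O(1/\varepsilon)$ evaluations in every dimension.

The proofs are in Appendices A.4–A.6. Along the exact flow, $\ell$ and the log-determinant of the Jacobian both increase at rate $\tau$. We show that along a numerical run, $\ell$ still increases by nearly $h\sum_jw_j\tau_j$ or more. The log-determinant must then be bounded by the same sum. Once history is used, the Jacobian no longer factors into one-step terms, and we need the following inequality, proved in Appendix A.3.

**Lemma 3.5 (Determinant inequality).** *Let $B_0,\dots,B_{N-1}$ be symmetric positive semidefinite $d\times d$ matrices. For real $c_{ij}$, define*

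$$
J_i=I+\sum_{j<i}c_{ij}B_jJ_j\quad(0\le i\le N),\qquad\omega_j=c_{Nj}.
$$

*Let $\theta\ge0$, $\zeta_j\ge|\omega_j-1|$ and $\alpha_j=1+\theta+\zeta_j$. Suppose that*

$$
\sum_{j<N}\alpha_jx_j^2\ \ge\ 2\sum_{j<i<N}(c_{ij}-\omega_j)x_ix_j\qquad\text{for all }x\in\mathbb R^N.\tag{7}
$$

*Then*

$$
\log|\det J_N|\le\sum_j\bigl(1+\tfrac38\theta^2+\zeta_j+\tfrac14\zeta_j^2\bigr)\operatorname{tr}B_j .
$$

*If $\theta=0$ and every $\zeta_j=0$, then $\log|\det J_N|\le\sum_j\operatorname{tr}\operatorname{arsinh}B_j$.*

## 4 Application to Existing Samplers

In this section, we compute the stability gap of CAB and of several standard solvers.

**The corrector weight.** On a geometric grid, the step ratios in Algorithm 1 of [1] equal $1/(1+h)$. The limiting coefficients of CAB-2 on $(\epsilon_i,\epsilon_{i-1},\epsilon_{i-2})$ are therefore

$$
\bigl(\tfrac32+\gamma,\ -\tfrac12-2\gamma,\ \gamma\bigr).
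$$

Hence $r_1=\frac12+\gamma$ and $r_2=-\gamma$. With $v=1-\cos\phi\in[0,2]$, formula (5) gives $S=v(1-6\gamma+4\gamma v)$. For $\gamma\ge0$, it follows that

$$
\eta(\gamma)=
\begin{cases}
0,&\gamma\le1/6,\\
(6\gamma-1)^2/(16\gamma),&\gamma>1/6.
\end{cases}
$$

So the likelihood loss of CAB-2 tends to zero with $h$ **exactly when $\gamma\le1/6$**. Its classical error constant is $\frac5{12}-\gamma$. The choice $\gamma=1/6$ thus lowers the error constant of AB2 by 40% and keeps the guarantee.

The loss grows slowly above the threshold, at the rate $(\gamma-1/6)^4$. For the weight $\gamma=0.2$ used for Qwen-Image in [1], the term $\frac38\eta^2$ is below $6\cdot10^{-5}$.

CAB-3 has the limiting coefficients of CAB-2 with weight $\gamma+\frac5{12}$. It therefore has $\eta>0$ for every $\gamma\ge0$, including the third-order choice $\gamma=O(h)$.

**Runge–Kutta predictors.** For Heun's method, $(a_{00},a_{10},a_{11})=(2,-1,1)$, and each step contributes $(x_0-x_1)^2$ to $M$. For the midpoint method, these coefficients are $(1,-1,2)$, and each step contributes the indefinite form $4x_1^2-4x_0x_1$. Second order alone is therefore not sufficient.

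**Table 1:** Worst-case likelihood loss as $h\to0$.

| Sampler | Order | $\eta$ | Loss $\mathcal E$ |
|---|---|---|---|
| AB2 [4], DPM-Solver++(2M) [6] | 2 | $0$ | $O(h)$ |
| Heun [3] | 2 | $0$ | $O(h)$ |
| CAB-2, $0\le\gamma\le1/6$ | 2 | $0$ | $O(h)$ |
| CAB-2, $\gamma=0.2$ | 2 | $1/80$ | bounded away from 0 |
| CAB-2, $\gamma=0.9$ | 2 | $121/90$ | bounded away from 0 |
| Midpoint, DPM-Solver-2 [5] | 2 | $2\sqrt2-2$ | bounded away from 0 |
| AB3, CAB-3 with $\gamma=O(h)$ | 3 | $27/80$ | bounded away from 0 |
| Any multistep sampler of order $\ge3$ | $\ge3$ | positive | bounded away from 0 |

## 5 Conclusion

We characterized the multistep samplers of order at least two that preserve likelihood for all data in all dimensions. They are the samplers with zero stability gap, and none has order above two. They include AB2, DPM-Solver++(2M), and CAB-2 up to corrector weight $1/6$. For these samplers, and for Heun's method, a fixed KL error per coordinate is reached with an NFE budget that does not depend on the dimension.

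## Appendix A: Proofs and Limitations

### A.1 Proof of Lemma 3.1

Let $\mathbb E_j$ denote expectation under the posterior at $(y_j,\rho_j)$. Bayes' formula gives

$$
e^{\ell_j}=\mathbb E_j\,e^{\frac12\|u_j-x/\rho_j\|^2},\qquad 
e^{\ell_j-\ell_i}=\mathbb E_j\,e^{\frac12\|u_j-x/\rho_j\|^2-\frac12\|u_i-x/\rho_i\|^2}.
$$

Under this posterior, $u_j-x/\rho_j$ has mean $\epsilon_j$ and total variance $\tau_j$. The vector $u_i-x/\rho_i$ has mean $\epsilon_j+\Delta_{ij}$ and total variance $\tau_j\rho_j^2/\rho_i^2$. Jensen's inequality gives both claims. ∎

### A.2 Relation between noise and data prediction

Substituting $y=\rho u$ and $\epsilon=u-g$ in (3) gives

$$
u_{i+1}-u_i=h\sum_{j\le i}a^h_{ij}g_j+h\sum_{l<i}\Bigl(\sum_{j=0}^la^h_{ij}\Bigr)(u_{l+1}-u_l).
$$

The inner sum is at most $Ce^{-(i-l)/L}$ in absolute value. For $h\le h_0$, we can therefore solve for the increments by a Neumann series in the submultiplicative norm $\sup_j\sum_ie^{(i-j)/(2L)}|X_{ij}|$ on lower triangular matrices. The result is

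$$
u_{i+1}-u_i=h\sum_{j\le i}\tilde a_{ij}g_j,\qquad|\tilde a_{ij}-a_{ij}|\le C(h+\mathbf 1_{j<L})e^{-(i-j)/(2L)}.\tag{8}
$$

Summing the increments,

$$
u_i=u_0+h\sum_{j<i}c_{ij}g_j,\qquad c_{ij}=\sum_{l=j}^{i-1}\tilde a_{lj},\qquad\omega_j:=c_{Nj}.\tag{9}
$$

Put $\xi_j=h+e^{-j/(4L)}+e^{-(N-j)/(4L)}$. Since $c_{ij}-\omega_j=-\sum_{l=i}^{N-1}\tilde a_{lj}$, estimate (8) gives, for $j<i\le N$,

$$
|\omega_j-w_j|\le C\xi_j,\qquad|c_{ij}-\omega_j-r_{ij}|\le C\min(\xi_i,\xi_j)\,e^{-(i-j)/(4L)}.\tag{10}
$$

From (3) and (4) we also have

$$
\log(\rho_i/\rho_{i+1})=h\bigl(t_i+O(\xi_i)\bigr).\tag{11}
$$

Conversely, suppose that a sampler on decreasing noise levels is specified by (8) and is exact for point masses, meaning that $\rho_{i+1}^{-1}-\rho_i^{-1}=h\sum_j\tilde a_{ij}\rho_j^{-1}$. Then

$$
y_{i+1}-y_i=-h\rho_{i+1}\sum_j\tilde a_{ij}\bigl[\epsilon_j+(y_i-y_j)/\rho_j\bigr].
$$

The same identity holds with $(y,\epsilon)$ replaced by $(\rho,1)$. The same Neumann series now gives (3) and (4), with a larger $L$. This covers DPM-Solver++(2M).

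### A.3 Proof of Lemma 3.5

**Step 1: a Gram matrix.** Define

$$
U_j=B_jJ_j,\qquad W_i=I+\sum_{j<i}\omega_jU_j,\qquad R_i=\sum_{j<i}(c_{ij}-\omega_j)U_j,
$$

so that $J_i=W_i+R_i$ and $J_N=W_N$. Define also

$$
V_i=\sum_{j<i}\bigl(\alpha_jU_j^\top U_j-U_j^\top R_j-R_j^\top U_j\bigr),\qquad H_i=W_i^\top W_i+V_i.
$$

Inequality (7) extends to sequences of vectors by summing over coordinates. Applied to $(U_0v,\dots,U_{N-1}v)$, it gives $V_N\succeq0$. Hence $H_N\succeq J_N^\top J_N$, while $H_0=I$.

For $i<N$, apply (7) to $(U_0v,\dots,U_{i-1}v,\ R_iv/\alpha_i,\ 0,\dots,0)$. This gives $V_i\succeq S_i^\top S_i$, where $S_i=R_i/\sqrt{\alpha_i}$. Write $V_i=S_i^\top S_i+Y_i^\top Y_i$. Then $H_i$ and $H_{i+1}$ are the Gram matrices of the columns of

$$
\begin{pmatrix}W_i\\S_i\\Y_i\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}W_i+\omega_iU_i\\S_i-\sqrt{\alpha_i}\,U_i\\Y_i\end{pmatrix},
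$$

respectively.

Since $U_i=B_i(W_i+\sqrt{\alpha_i}S_i)$, the second matrix is obtained from the first by applying $T_i\oplus I$, where

$$
T_i=I+(\mathbf a\mathbf b^\top)\otimes B_i,\qquad\mathbf a=(\omega_i,-\sqrt{\alpha_i})^\top,\qquad\mathbf b=(1,\sqrt{\alpha_i})^\top.
$$

The $d$-dimensional volume $\sqrt{\det H_i}$ is therefore multiplied by at most the product of the singular values of $T_i$ that exceed one.

**Step 2: singular values.** Diagonalize $B_i$. Then $T_i$ is orthogonally equivalent to a direct sum of blocks $T=I_2+\lambda\mathbf a\mathbf b^\top$, one for each eigenvalue $\lambda\ge0$ of $B_i$. Each block fixes the line $\mathbf b^\perp$. Its smaller singular value is thus at most one, and its larger one is $e^s$ with $s\ge0$.

We have $\det T=1+\lambda\langle\mathbf a,\mathbf b\rangle$ and $\|T\|_F^2-2\det T=\lambda^2\|\mathbf a\|^2\|\mathbf b\|^2$. Hence

$$
e^s-e^{-s}\det T=\lambda\|\mathbf a\|\|\mathbf b\|.
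$$

Moreover, $\langle\mathbf a,\mathbf b\rangle=\omega_i-\alpha_i\le-\theta$, and

$$
\|\mathbf a\|\|\mathbf b\|\le\tfrac12(\omega_i^2+1)+\alpha_i\le2+\theta+2\zeta_i+\tfrac12\zeta_i^2.
$$

Using $1-e^{-s}\le s$, we obtain

$$
\sinh s\le\lambda\bigl(1+\tfrac12\theta s+\zeta_i+\tfrac14\zeta_i^2\bigr).
$$

If $\theta=\zeta_i=0$, this gives $s\le\operatorname{arsinh}\lambda$. In general, we use $\sinh s\ge s(1+s^2/6)$ and $\frac12\theta s\le\frac16s^2+\frac38\theta^2$ to get

$$
s\le\lambda\bigl(1+\tfrac38\theta^2+\zeta_i+\tfrac14\zeta_i^2\bigr).
$$

Summing over the eigenvalues and over $i$ proves the lemma. ∎

### A.4 Growth of the negative log-likelihood

**Lemma A.1.** *Under the hypotheses of Theorem 3.2, every run satisfies*

$$
\max_j\ell_j\le2\ell_N,\qquad h\sum_{j=0}^Nw_j\tau_j\le\ell_N-\ell_0+Ch\ell_N.
$$

*Proof.* Let $F=\max_j\ell_j$. Lemma 3.1 gives $\|\epsilon_j\|^2+\tau_j\le2F$. Applying (2) to adjacent iterates in both orders gives $|\ell_{j+1}-\ell_j|\le ChF$.

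It suffices to prove that, for every $n$,

$$
(1-Ch)\,h\sum_{j=n}^Nw_j\tau_j\le\ell_N-\ell_n+ChF.\tag{12}
$$

Indeed, choosing $n$ with $\ell_n=F$ gives $F\le2\ell_N$, and choosing $n=0$ then gives the second claim.

**Step 1: a positive form at a long lag.** Let $K\ge L$ be a multiple of $m$. The constants in this step do not depend on $K$. Define

$$
G_{jk}=\sum_{l=j-K}^{j-1}a_{lk}=w_k\mathbf 1_{0<j-k\le K}+r_{jk}-r_{j-K,k}.
$$

Periodicity gives $\sum_kG_{jk}=K$ and $\sum_jw_jG_{jk}=Kw_k$. The array $w_jG_{jk}$ thus has equal row and column sums. For any finitely supported sequence of vectors $(v_j)_{j\in\mathbb Z}$, it follows that

$$
\sum_{j,k}w_jG_{jk}\langle v_j,v_j-v_k\rangle=\frac12\sum_{j,k}w_jG_{jk}\|v_j-v_k\|^2.\tag{13}
$$

Put $D_l=\sum_j\|v_j-v_{j-l}\|^2$ and $D=\sum_{l=1}^KD_l$. The triangle inequality gives $\sqrt{D_l}\le\sqrt{D_k}+\sqrt{D_{|l-k|}}$. Squaring and averaging over $1\le k\le K$ shows that $D_l\le6D/K$ for $l\le K$. Splitting longer lags then gives

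$$
D_l\le6\lceil l/K\rceil^2D/K\qquad(l\ge1).\tag{14}
$$

The right side of (13) is therefore at least

$$
\frac{D}{2L^2}-C\sum_{l\ge1}e^{-l/L}(D_l+D_{l+K})\ \ge\ \Bigl(\frac1{2L^2}-\frac CK\Bigr)D.
$$

Fix $K$, bounded in terms of $L$, so that this is at least $D/(4L^2)$.

**Step 2: summation along the run.** If $n+K>N$, then (12) follows from the bounds at the start of the proof. Otherwise, let $\mathcal I=\{n+K,\dots,N\}$. Take $v_j=\epsilon_j$ on $\mathcal I$ and $v_j=0$ elsewhere. Set

$$
b_j=\sum_{k<j}e^{-(j-k)/L}\|v_j-v_k\|.
$$

By Cauchy–Schwarz and (14), $\sum_jb_j^2\le CD$.

For $j\in\mathcal I$, the recursion (3) gives

$$
\begin{aligned}
\Delta_{j-K,j}&=h\sum_{l=j-K}^{j-1}\frac{\rho_{l+1}}{\rho_{j-K}}\sum_{k=0}^la^h_{lk}(\epsilon_k-\epsilon_j)\\
&=h\sum_kG_{jk}(v_k-v_j)+O\bigl(h^2b_j+he^{-(j-n)/L}\sqrt F\bigr).
\end{aligned}
$$

The first error comes from the indices $k\in\mathcal I$. These satisfy $k\ge L$, so the startup term in (4) is absent. The second error comes from the indices $k<n+K$.

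Insert this expression in (2), multiply by $w_j$, and sum over $\mathcal I$. By Step 1 and Cauchy–Schwarz, the terms containing $\Delta$ sum to at least

$$
\frac{hD}{4L^2}-Ch^2\sqrt{NFD}-Ch^2D-ChF\ \ge\ -C(h^3N+h)F\ \ge\ -ChF.
$$

By (11), the terms containing $\tau_j$ sum to at least

$$
K(1-Ch)\,h\sum_{j\in\mathcal I}w_j\tau_j-ChF.
$$

Since $w_{j-K}=w_j$, the left side telescopes:

$$
\sum_{j=N-K+1}^Nw_j\ell_j-\sum_{j=n}^{n+K-1}w_j\ell_j\le K(\ell_N-\ell_n)+ChF.
$$

Finally, the omitted indices $n\le j<n+K$ contribute at most $ChF$ to the left side of (12). This proves (12). ∎

### A.5 Proof of Theorem 3.2 and Corollary 3.4(a)

**Step 1: the Jacobian.** Let $\Phi$ be the smooth map $u_0\mapsto u_N$. By (9), the matrices $J_i=\partial u_i/\partial u_0$ satisfy

$$
J_i=I+\sum_{j<i}\frac{c_{ij}}{w_j}B_jJ_j,\qquad B_j=hw_jA_j\succeq0.
$$

Put $\theta=\eta/w_{\min}^2$. Evaluating $M$ at the sequence $(x_j/w_j)$ gives

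$$
(1+\theta)\sum_jx_j^2\ge2\sum_{j<i}\frac{r_{ij}}{w_j}x_ix_j.
$$

By (10) and $2|x_ix_j|\le x_i^2+x_j^2$, the hypotheses of Lemma 3.5 hold for the coefficients $c_{ij}/w_j$, with $\zeta_j=C\xi_j$. Therefore

$$
\log|\det\nabla\Phi|\le\bigl(1+\tfrac38\theta^2+Ch\bigr)\,h\sum_jw_j\tau_j+Ch\max_j\tau_j.
$$

Lemmas 3.1 and A.1, together with $\ell_0\ge0$, now give for every seed

$$
\ell_0+\log|\det\nabla\Phi|\le(1+\delta)\ell_N,\qquad\delta=\tfrac38\theta^2+Ch.\tag{15}
$$

**Step 2: change of variables.** First suppose that $\mu$ has compact support. By (9), $\Phi-\mathrm{id}$ is bounded, so $\Phi$ is onto by Brouwer's fixed point theorem. For Borel $f\ge0$, inequality (15) and the area formula give

$$
\int f(\Phi(z))e^{-\ell_{\rho_0}(z)}dz\ \ge\int\bigl(fe^{-(1+\delta)\ell}\bigr)(\Phi(z))\,|\det\nabla\Phi(z)|\,dz\ \ge\int fe^{-(1+\delta)\ell}\,du .
$$

This is (6). The argument does not require $\Phi$ to be injective.

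For general $\mu$, condition on balls of growing radius. The functions $\ell_\rho$ and $g$ converge locally uniformly, and the initial laws converge in TV. The inequality therefore passes to the limit for continuous compactly supported $f\ge0$. This proves Theorem 3.2.

**Step 3: Gaussian initialization.** In the setting of Corollary 3.4(a), we have $\|u_0\|\le\|\epsilon_0\|+\|g_0\|\le\sqrt{2\ell_0}+h\sqrt d$. Hence

$$
\tfrac12\|u_0\|^2\le(1+h)\ell_0+hd\le\ell_0+2h\ell_N+hd.
$$

Repeating Step 2 gives $Q'\ge e^{-Ch\ell-hd}P$ as measures. Both $\mathrm{KL}(P\|Q')$ and $\mathrm{TV}(P,Q')$ are thus at most $Ch\,\mathbb E_P\ell+hd$. Since Gaussians maximize entropy for a given second moment,

$$
\mathbb E_P\ell\le\tfrac d2\log\bigl(e(1+\rho_N^{-2})\bigr).
$$

This proves Corollary 3.4(a). ∎

### A.6 Proof of Theorem 3.3 and Corollary 3.4(b)

**Step 1: a scalar recursion.** Consider any coefficients with $|\omega_j|\le C$ and $|c_{ij}-\omega_j|\le Ce^{-c(i-j)}$. For $0\le\lambda_j\le\beta$, define

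$$
Z_i=1+\sum_{j<i}c_{ij}\lambda_jZ_j,\qquad W_i=1+\sum_{j<i}\omega_j\lambda_jZ_j.
$$

We claim that if $\beta$ is below a small constant, then $W_i>0$, $Z_i/W_i\in[\frac12,2]$, and

$$
\log\frac{W_{i+1}}{W_i}=\omega_i\lambda_i\Bigl(1-\tfrac12\omega_i\lambda_i+\sum_{j<i}(c_{ij}-\omega_j)\lambda_j+O(\beta^2)\Bigr).\tag{16}
$$

Suppose that the first two assertions hold for all $j<i$. Then $W_{j+1}/W_j=1+O(\beta)$ for these $j$, so $W_i>0$ and $W_j/W_i=e^{O(\beta(i-j))}$. It follows that

$$
\frac{Z_i}{W_i}=1+\sum_{j<i}(c_{ij}-\omega_j)\lambda_j\frac{Z_j}{W_j}\frac{W_j}{W_i}=1+O(\beta),
$$

which closes the induction. Replacing the last two ratios by one changes the sum by $O(\beta^2)$. Expanding $\log(1+\omega_i\lambda_iZ_i/W_i)$ now gives (16).

The test equation that defines order is the case $\omega_j=w_j$, $c_{ij}=w_j+r_{ij}$ and $\lambda_j=\lambda$. By (16), order two means that the periodic sequence

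$$
f_i=w_i\Bigl(w_i-2\sum_{j<i}r_{ij}\Bigr)
$$

has mean zero.

**Step 2: proof of part (b).** Suppose that $\eta=0$ and all weights are nonnegative. If $w_j=0$, then $M$ has a zero diagonal entry. Nonnegativity of $M$ then forces $r_{ij}=0$ for all $i>j$ with $w_i>0$. In the test equation, the indices of positive weight therefore form a closed recursion, which also determines $W_n$.

Apply the last assertion of Lemma 3.5 to this recursion, with $d=1$, $B_j=w_j\lambda$ and final value $W_n$. Condition (7) is exactly $M\ge0$. Since $Z_n\le2W_n$, we obtain

$$
\limsup_n\frac{\log Z_n}n\le\frac1m\sum_{j=1}^m\operatorname{arsinh}(w_j\lambda)=\lambda-\frac{\lambda^3}{6m}\sum_{j=1}^mw_j^3+O(\lambda^5).
$$

The cubic coefficient is nonzero, so the method does not have order three.

**Step 3: the distribution for part (a).** We may assume $\eta>0$. The construction makes the posterior covariance oscillate along the most negative direction of $M$.

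The Fourier transform in blocks of length $m$ represents $M$ by a continuous Hermitian $m\times m$ symbol. Its least eigenvalue equals $-\eta$ at some frequency $\phi$. An eigenvector gives a complex sequence with $z_{j+m}=e^{\mathrm i\phi}z_j$ and $\max_j|z_j|=1$, such that

$$
f'_i=\operatorname{Re}\Bigl[w_i\bar z_i\Bigl(w_iz_i-2\sum_{j<i}r_{ij}z_j\Bigr)\Bigr]\quad\text{is periodic, and}\quad\sum_{i=1}^mf'_i\le-\eta.
$$

For a multistep method, $z_j=e^{\mathrm ij\phi}$.

Let $d$ be a multiple of four, and write $\operatorname{av}_k$ for the average over coordinates $1\le k\le d$. Set $\nu_{jk}=1+\operatorname{Re}(\mathrm i^kz_j)\in[0,2]$. Then

$$
\operatorname{av}_k\nu_{jk}=1,\qquad\operatorname{av}_k\nu_{ik}\nu_{jk}=1+\tfrac12\operatorname{Re}(\bar z_iz_j).\tag{17}
$$

Let $n=N-\lfloor1/h\rfloor$, and let $\beta>0$ be small. For $n\le j\le N$, let $\mu_j$ have independent coordinates that take the values $\pm\rho_j\sqrt{\beta\nu_{jk}/h}$ with equal probability. Define

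$$
\mu\propto\sum_{j=n}^Ne^{-d\chi_j}\mu_j,\qquad\chi_n=0,\qquad\chi_{j+1}-\chi_j=\frac\beta{2h}\cdot\frac{\rho_j^2-\rho_{j+1}^2}{\rho_j\rho_{j+1}}.
$$

At $u=0$ and noise level $\rho_i$, component $j$ has posterior weight proportional to $e^{-d\Gamma_{ij}}$, where

$$
\Gamma_{ij}=\chi_j+\frac{\beta\rho_j^2}{2h\rho_i^2}.
$$

The difference $\Gamma_{i,j+1}-\Gamma_{ij}$ has the sign of $\rho_i^2-\rho_j\rho_{j+1}$. The unique minimizer is therefore $j(i)=\max(i,n)$. Write $\Gamma_i=\Gamma_{i,j(i)}$.

As $d\to\infty$ with everything else fixed, $\ell_{\rho_i}(0)/d\to\Gamma_i$. The matrix $hA$ at the same point is diagonal. Its entries depend only on $k$ modulo four, and they converge to

$$
\lambda_{ik}=\bar\lambda_i\,\nu_{j(i),k},\qquad\bar\lambda_i=\beta\rho_{j(i)}^2/\rho_i^2.
$$

**Step 4: the output density at zero.** A symmetric variable with values $\pm b$, observed in unit Gaussian noise, has posterior mean $b\tanh(bu)$. By (11), $\rho_n/\rho_N\le C$. At every point and every level of the grid, $hg_k$ is therefore $u_k$ times a number in $[0,C\beta]$.

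By (9) and Step 1, each coordinate of $\Phi(u_0)$ is a positive multiple of the same coordinate of $u_0$. Hence $\Phi^{-1}(0)=\{0\}$, and $\nabla\Phi(0)$ is diagonal with positive entries. The map $\Phi$ is proper because $\Phi-\mathrm{id}$ is bounded. By the inverse function theorem, $Q$ has a continuous density near zero, and

$$
\log\frac{dP}{dQ}(0)=\ell_{\rho_0}(0)+\log\det\nabla\Phi(0)-\ell_{\rho_N}(0).
$$

By (6), this is at most $\mathcal E\,\ell_{\rho_N}(0)$. Dividing by $d$ and letting $d\to\infty$ gives

$$
\mathcal E\,\Gamma_N\ \ge\ \Theta:=\operatorname{av}_k\log Z_N^{(k)}-(\Gamma_N-\Gamma_0).\tag{18}
$$

Here $Z^{(k)}$ solves the recursion of Step 1 with the coefficients (9) and inputs $\lambda_{ik}$. For these coefficients, $Z_N=W_N$.

**Step 5: evaluation of $\Theta$.** The sequence $\bar\lambda_i$ is nondecreasing and bounded by $\beta$. By (11),

$$
\sum_i\bar\lambda_i\le C\beta/h,\qquad\sum_i\bar\lambda_i\xi_i\le C\beta.
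$$

Summation by parts shows that a bounded $m$-periodic sequence of mean zero sums to $O(\beta)$ against $\bar\lambda_i$, and to $O(\beta^2)$ against $\bar\lambda_i^2$.

The definition of $\Gamma_i$ and (11) give $\Gamma_{i+1}-\Gamma_i=\bar\lambda_i(t_i+O(\xi_i))$. Since $t_i-w_i$ has mean zero,

$$
\Gamma_N-\Gamma_0=\sum_{i<N}w_i\bar\lambda_i+O(\beta),\qquad\Gamma_N\le C\beta/h.
$$

Combining this with (10) and (16), we find

$$
\Theta=-\frac12\sum_{i<N}\operatorname{av}_k\Bigl[w_i\lambda_{ik}\Bigl(w_i\lambda_{ik}-2\sum_{0\le j<i}r_{ij}\lambda_{jk}\Bigr)\Bigr]+O(\beta+\beta^3/h).
$$

We split the sum at $n$.

- For $j<i<n$, we have $\lambda_{jk}=\lambda_{ik}(1+O(h(i-j)))$. The bracket is then $\nu_{nk}^2\bar\lambda_i^2(f_i+O(\xi_i))$. Since $f_i$ has mean zero, these terms sum to $O(\beta^2)$.
- For $i\ge n$, formula (17) shows that the averaged bracket is $\beta^2\bigl(f_i+\frac12f'_i+O(e^{-(i-n)/L})\bigr)$.

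Consequently,

$$
\Theta\ge\frac{\beta^2\eta\lfloor1/h\rfloor}{4m}-\frac{C\beta^3}h-C\beta.
$$

Choose $\beta$ to be a sufficiently small constant multiple of $\eta$. Since $\eta\le C$, this choice meets all the smallness requirements above. Then

$$
\Theta\ge\frac\beta h\,(c\eta^2-Ch).
$$

Together with (18) and $\Gamma_N\le C\beta/h$, this proves Theorem 3.3(a).

**Step 6: Gaussian initialization.** Starting from $\mathcal N(0,I)$ replaces $\ell_{\rho_0}(0)$ by zero in Step 4, and hence replaces $\Theta$ by $\Theta-\Gamma_0$. When $\rho_0\ge1/h$ and $\rho_N\le1$, we have $\Gamma_0\le C\beta h$. Thus $\Theta-\Gamma_0\ge c\eta^3/h-C$.

Append coordinates that are identically zero under $\mu$, until the dimension is $d'=d\lceil1/h\rceil$. This does not change the density ratio at zero. Every point of the support satisfies $\|x\|^2\le C\beta d/h\le d'$. For large $d$, the log density ratio at zero exceeds $(c\eta^3-Ch)d'$, after adjusting the constants. By continuity, the same holds on a neighborhood of zero. This proves Corollary 3.4(b). ∎

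### A.7 Limitations

The results assume an exact noise predictor, a positive terminal noise level, and coefficients that are fixed in advance and asymptotically periodic. The constants $C$ and $h_0$ are not optimized, so the bounds are not numerical predictions at 6–20 NFEs.

For Runge–Kutta methods, the barrier is proved for nonnegative weights and strictly decreasing noise levels. It does not cover classical RK4, which repeats a level.

The lower bound concerns the worst point of a specially constructed distribution, and that point is atypical under the model. It does not contradict the FID gains reported in [1] for large $\gamma$. Whether a sampler with $\eta>0$ can also lose a constant per coordinate in $\mathrm{KL}(P\|Q)$, which averages over the model's own samples, remains open.
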